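# Exact thresholds for convergence and cycling of the multiplicative algorithm for optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $p$th mean criterion with $p<-1$, the multiplicative algorithm of Silvey, Titterington and Torsney is shown to converge on every finite design space, from every positive starting design, if and only if its power parameter satisfies $\lambda\le 1/|p|$. For $1/|p|<\lambda<2/(1-p)$ we construct problems in which an attracting optimal design coexists with an attracting cycle of arbitrarily inefficient designs, and we determine exactly which periods can occur. These are multiresponse problems whose dimension grows with the period. They also yield single-response problems on which the algorithm fails when started from equal weights.

## 1. Multiplicative algorithms for the $p$th mean criteria

We work in the approximate theory of optimal design on a finite design space; see Pukelsheim (1993) for background. A *problem* is a list $A_1,\ldots,A_n$ of nonzero, nonnegative definite $m\times m$ information matrices whose sum is positive definite. No restriction is placed on $n$, $m$ or the ranks. The rank-one case $A_i=x_ix_i^\top$ corresponds to single-response regression. A design is a probability vector $w$, with moment matrix $M(w)=\sum_i w_iA_i$. Write $\Omega$ for the set of designs with positive weights and $\Omega_+$ for those with $M(w)>0$.

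The $p$th mean criterion is $\phi_p(M)=-\operatorname{tr}(M^p)$, $p<0$. Throughout we put $q=-p$ and
$$
f(w)=q^{-1}\operatorname{tr}M^{-q}(w),\qquad
d_i(w)=-\frac{\partial f(w)}{\partial w_i}=\operatorname{tr}\bigl(M^{-q-1}(w)A_i\bigr)>0 .
$$
An optimal design $w^*$ minimizes $f$ on $\Omega_+$. The efficiency of $w$ is $(f(w^*)/f(w))^{1/q}$. The following procedure is due to Silvey, Titterington and Torsney (1978).

**Algorithm I.** Given $\lambda>0$ and $w^{(0)}\in\Omega$, set $w^{(t+1)}=Tw^{(t)}$, where
$$
(Tw)_i=\frac{w_i\,d_i^\lambda(w)}{\sum_j w_j\,d_j^\lambda(w)},\qquad i=1,\ldots,n. \tag{1}
$$

We call the algorithm *globally convergent* for the pair $(q,\lambda)$ if the efficiency of $w^{(t)}$ tends to one for every problem and every $w^{(0)}\in\Omega$.

The convergence theory of (1) is built on monotonicity. Early results concern D-optimality [Titterington (1976)] and A-optimality [Fellman (1974), Torsney (1983)]. Yu (2010) proved monotonicity for a general class of criteria, which includes the case $q\le1$, $\lambda\le1$. His theory gives global convergence in that range, except at $q=\lambda=1$ [see also Lu and Pong (2013)]. Zhao (2025) found a shorter proof of monotonicity under the same assumptions. For $q>1$ the concavity assumption of these papers fails. Yu (2010) displays a nonmonotonic run with $q=2$, $\lambda=1$, and records the conjecture of Silvey, Titterington and Torsney that monotonicity holds for $\lambda\le1/(q+1)$.

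There is one evident obstruction to convergence. If $n=m=2$ and $M(w)=\operatorname{Diag}(w_1,w_2)$, then (1) acts on $\xi=\log(w_1/w_2)$ by
$$
\xi\mapsto(1-\kappa)\xi,\qquad \kappa\equiv(q+1)\lambda . \tag{2}
$$
Thus $\lambda<2/(q+1)$ is necessary. As we shall see, this condition also suffices for local convergence to a unique optimum with full support. One might therefore expect convergence throughout this range, with any loss of monotonicity being temporary. Iusem (1991) met a similar gap between local and global results for a relaxed EM algorithm. Our purpose is to show that this expectation is false for Algorithm I, and to determine where it fails.

## 2. Main results

**Theorem 1 (Range of global convergence).** *Let $q>0$ and $\lambda>0$. Algorithm I is globally convergent if and only if*
$$
\lambda\le\min\{1,1/q\}\quad\text{and}\quad(q,\lambda)\ne(1,1).
$$

For $q\le1$ sufficiency follows from Yu (2010). For $q>1$ it follows from a short monotonicity argument, which covers the conjectured range. The substance of the theorem is necessity when $q>1$ and $1/q<\lambda<2/(q+1)$. There we prove a more precise statement.

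A *cycle of period $N$* is a sequence of $N\ge2$ distinct designs in $\Omega_+$ that $T$ permutes cyclically. A cycle or fixed point is *attracting* if it is locally asymptotically stable. For $q>1$ and $N\ge2$, let $\lambda_N$ be the solution in $(1/q,\,2/(q+1)]$ of
$$
\frac{q\lambda-1}{(q+1)\lambda-1}=(1-\lambda)^{N-1}. \tag{3}
$$
On this interval the left side increases from $0$ to $(q-1)/(q+1)$, and the right side decreases to $\{(q-1)/(q+1)\}^{N-1}$. Hence $\lambda_N$ is well defined, and
$$
\frac2{q+1}=\lambda_2>\lambda_3>\lambda_4>\cdots,\qquad \lambda_N\to\frac1q .
$$

**Theorem 2 (Exact thresholds for cycles).** *Let $q>1$, $0<\lambda<2/(q+1)$ and $N\ge2$.*

*(a) If $\lambda\le\lambda_N$, no problem has a cycle of period $N$.*

*(b) If $\lambda>\lambda_N$, then for every $\delta>0$ there is a problem with $n=N+1$ and $m=2N^2-3N+2$ such that:*

- *(i) Algorithm I has an attracting cycle of period $N$ in $\Omega$;*
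- *(ii) all designs on this cycle have the same efficiency, which is less than $\delta$;*
- *(iii) the optimal design is unique, lies in $\Omega$ and is also attracting.*

So cycles appear as soon as $\lambda$ exceeds $1/q$, and the long ones appear first. Period two, the familiar mode of failure, never occurs below $2/(q+1)$.

The matrices in part (b) have rank greater than one. Neither this nor a special starting design is needed for nonconvergence.

**Corollary 1.** *Let $q>1$, $1/q<\lambda<2/(q+1)$ and $\delta>0$. There is a problem with $A_i=x_ix_i^\top$ on which every iterate of Algorithm I, started from equal weights, has efficiency less than $\delta$.*

To prove Theorem 2(b) we prescribe a cyclically symmetric orbit and then fit a problem to it. Goujaud, Taylor and Dieuleveut (2023) use this strategy for the heavy-ball method, for which Lessard, Recht and Packard (2016) had found an attracting cycle. They may choose any suitably smooth and strongly convex objective, whereas ours must have the form $\operatorname{tr}M^{-q}(w)$. Our main device is a $2\times2$ block in which a derivative vanishes by cancellation, as the current does in a balanced Wheatstone bridge. Straszak and Vishnoi (2016) used a vanishing current to trap reweighted least squares on a suboptimal face. In our examples the cancellation recurs in every iteration, and the weights stay bounded away from zero.

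Section 3 contains the positive results, Section 4 the construction, and Section 5 an illustration.

## 3. Explaining the thresholds

Extend $f$ and $d_i$ to all vectors with positive coordinates. Define the *load* of point $i$ by $\ell_i(w)=w_id_i(w)$, so that $\sum_i\ell_i(w)=qf(w)$. Since $T$ preserves the support of a design, points with zero weight may be deleted throughout this section.

The following bound combines the weighted least squares step of Yu (2010) with the Lieb–Thirring inequality. The latter states that
$$
\operatorname{tr}(D^{1/2}CD^{1/2})^q\le\operatorname{tr}(D^qC^q)
$$
for nonnegative definite $C,D$ and real $q\ge1$ [Lieb and Thirring (1976), Araki (1990)].

**Lemma 1.** *If $q\ge1$ and $v,w$ have positive coordinates, then*
$$
qf(v)\le\sum_i\ell_i(w)\,(w_i/v_i)^q. \tag{4}
$$

*Proof.* Put $M=M(w)$. Let $V$ be the $mn\times m$ matrix with blocks $w_i^{1/2}A_i^{1/2}M^{-1/2}$, and let $D=\operatorname{Diag}(w_i/v_i)\otimes I_m$. Then $V^\top V=I_m$ and $M(v)=M^{1/2}V^\top D^{-1}VM^{1/2}$. The Gauss–Markov theorem gives $(V^\top D^{-1}V)^{-1}\le V^\top DV$, so
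$$
M^{-1}(v)\le M^{-1/2}V^\top DVM^{-1/2}.
$$
The right side has the same nonzero eigenvalues as $D^{1/2}CD^{1/2}$, where $C=VM^{-1}V^\top$. Since $C^q=VM^{-q}V^\top$, we obtain $qf(v)\le\operatorname{tr}(D^qVM^{-q}V^\top)$, which is (4). $\square$

Put $e_i=d_i(w)/\sum_jw_jd_j(w)$, so that $\sum_iw_ie_i=1$. Taking $v=Tw$ in (4) gives
$$
\frac{f(Tw)}{f(w)}\le\Bigl(\sum_iw_ie_i^\lambda\Bigr)^q\sum_iw_ie_i^{1-q\lambda}. \tag{5}
$$

*Proof of sufficiency in Theorem 1.* Theorem 2 of Yu (2010), specialized to $\phi_p$ and nonzero $A_i$, states the following for $0<\lambda\le1$. If $f(Tw)<f(w)$ whenever $w\in\Omega_+$ and $Tw\ne w$, then $f(w^{(t)})\to f(w^*)$ for every $w^{(0)}\in\Omega$.

This hypothesis is known to hold for $q<1$, $\lambda\le1$ and for $q=1$, $\lambda<1$ [Yu (2010), Section 4; Zhao (2025), Propositions 1–3]. If $q>1$ and $\lambda\le1/q$, both sums in (5) are at most one by Jensen's inequality. Because $0<\lambda<1$, the first is less than one unless $Tw=w$. So the hypothesis holds in this case too. $\square$

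Inequality (5) also gives the local result mentioned in Section 1.

**Lemma 2.** *Let $q\ge1$ and $0<\lambda<2/(q+1)$. If the optimal design is unique and lies in $\Omega$, then it is attracting.*

*Proof.* By (5) and $\log x\le x-1$,
$$
\log\frac{f(Tw)}{f(w)}\le\sum_iw_ih(e_i),\qquad h(e)=q(e^\lambda-1)+e^{1-q\lambda}-e .
$$
We have $h(1)=h'(1)=0$ and $h''(1)=q\lambda(\kappa-2)<0$. Near $w^*$ all $e_i$ are close to one. By convexity of $f$, they all equal one only at $w^*$. Thus $f$ is a strict Lyapunov function near $w^*$. $\square$

For $\lambda>1/q$ the exponent $1-q\lambda$ in (5) is negative, and Jensen's inequality points the wrong way. On a cycle, however, the current weights are geometric means of past loads, and the current load is itself one of these past loads. If the cycle is short, this compensates for the negative exponent.

To make the argument precise, put $r=1-\lambda$ and consider the unnormalized map
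$$
(\widetilde Tw)_i=w_i\,d_i^\lambda(w)=w_i^{\,r}\,\ell_i^\lambda(w). \tag{6}
$$
It satisfies $\widetilde T(cw)=c^{1-\kappa}\widetilde Tw$ for $c>0$. Normalizing an orbit of $\widetilde T$ therefore gives an orbit of $T$.

*Proof of Theorem 2(a).* Suppose $T^Nw=w$, so that $\widetilde T^Nw$ is a multiple of $w$. Since $|1-\kappa|<1$, some positive multiple $v$ of $w$ satisfies $\widetilde T^Nv=v$. Write $v^{(t)}=\widetilde T^tv$ and $\ell_i^{(t)}=\ell_i(v^{(t)})$, with $t$ read modulo $N$. Applying (6) $N$ times yields
$$
\log v_i^{(t)}=\frac{\lambda}{1-r^N}\sum_{k=1}^Nr^{k-1}\log\ell_i^{(t-k)} .
$$
Because $\ell_i^{(t)}=\ell_i^{(t-N)}$, it follows that
$$
\ell_i^{(t)}\bigl(v_i^{(t)}/v_i^{(t+1)}\bigr)^q
=\bigl(\ell_i^{(t)}\bigr)^{1-q\lambda}\bigl(v_i^{(t)}\bigr)^{q\lambda}
=\prod_{k=1}^N\bigl(\ell_i^{(t-k)}\bigr)^{\pi_k},
$$
where $\sum_k\pi_k=1$ and
$$
\pi_k=\frac{q\lambda^2r^{k-1}}{1-r^N}\quad(k<N),\qquad
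\pi_N=\frac{(\kappa-1)r^{N-1}-(q\lambda-1)}{1-r^N}.
$$
If $\lambda\le1/q$, then $\pi_N=q\lambda^2r^{N-1}/(1-r^N)+1-q\lambda>0$. If $1/q<\lambda\le\lambda_N$, then $\pi_N\ge0$ by (3). In either case $\pi_1,\pi_2>0$; for $N=2$ this uses $\lambda<\lambda_2$.

Lemma 1 and the arithmetic–geometric mean inequality now give
$$
qf(v^{(t+1)})\le\sum_i\prod_{k=1}^N\bigl(\ell_i^{(t-k)}\bigr)^{\pi_k}\le\sum_{k=1}^N\pi_k\,qf(v^{(t-k)}).
$$
The two ends have the same sum over a period, so equality holds throughout. Hence $\ell_i^{(t-1)}=\ell_i^{(t-2)}$ for all $i$ and $t$. The loads are constant in time, and therefore so are the weights. That is, $Tw=w$. $\square$

## 4. Attracting cycles

We now show that the preceding argument loses nothing.

Call a function *realizable* if it equals $\operatorname{tr}M^{-q}(w)$, where $M(w)=\sum_iw_iA_i$ has nonnegative definite coefficients (some possibly zero) and is nonsingular for positive $w$. Positive linear combinations of realizable functions are realizable: rescale the matrices and place them along a block diagonal. We also need a limiting form of a $2\times2$ block.

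**Lemma 3.** *Let $q>0$. Let $E(w)$ be a symmetric $2\times2$ matrix, linear in $w$ and positive definite for positive $w$. Put $E_K=\operatorname{Diag}(1,K)\,E\operatorname{Diag}(1,K)$. As $K\to\infty$,*
$$
\operatorname{tr}E_K^{-q}\to\bigl(E_{11}-E_{12}^2/E_{22}\bigr)^{-q},
$$
*together with all derivatives, locally uniformly in positive $w$.*

*Proof.* The matrix $E_K^{-1}$ is smooth in $(w,1/K)$. At $1/K=0$ its larger eigenvalue $\mu$ is simple and equals $(E^{-1})_{11}$, so $\mu$ is smooth nearby. The claim follows from $\operatorname{tr}E_K^{-q}=\mu^q+K^{-2q}(\mu\det E)^{-q}$. $\square$

For $X,Y,Z>0$, take
$$
E=X\begin{pmatrix}0&0\\0&1\end{pmatrix}+Y\begin{pmatrix}2&1\\1&1\end{pmatrix}+Z\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
The corresponding Schur complement, which we call the *bridge*, is
$$
B(X,Y,Z)=2Y+Z-\frac{(Y-Z)^2}{X+Y+Z}=Y+\frac{X(Y+Z)+4YZ}{X+Y+Z}.
$$
It has three properties.

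**(B1)** The function $B^{-q}$ and its first and second derivatives with respect to $\log X,\log Y,\log Z$ are bounded in absolute value by $C_qY^{-q}$, where $C_q$ depends only on $q$. Indeed $B\ge Y$, and $B$ is a ratio of polynomials with nonnegative coefficients, so these derivatives of $\log B$ are bounded.

**(B2)** We have $\partial B/\partial X=(Y-Z)^2/(X+Y+Z)^2$. Hence $\partial B^{-q}/\partial X$ and its gradient both vanish when $Y=Z$.

**(B3)** As $Y\to0$ and $Z\to\infty$, the function $(x,y,z)\mapsto B(x,Yy,Zz)$ tends to $x$ near $(1,1,1)$, together with all derivatives. Indeed it extends smoothly in the parameters $(Y,1/Z)$ to $(0,0)$, where it equals $x$.

*Proof of Theorem 2(b).* The assumptions imply $N\ge3$, $1<\kappa<2$ and $0<r<1$. The parameters $q,\lambda,N$ are fixed, and all limits in Steps 1–5 are taken as $\varepsilon\downarrow0$.

**Step 1: the orbit.** Label the design points by the residues $0,\ldots,N-1$ modulo $N$, together with one further symbol $*$. Define
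$$
u_s=\varepsilon^{\,r^{s-1}}\quad(1\le s\le N-1),\qquad
u_0=\bigl(2^\lambda u_1u_{N-1}^{1-\kappa}\bigr)^{1/(2-\kappa)}. \tag{7}
$$
By (6), the load needed to move a weight from $u_j$ to $u_{j+1}$ is
$$
L_j=(u_{j+1}/u_j^{\,r})^{1/\lambda}.
$$
Put $u_*=L_*=L_0^{1/2}$, let $u=(u_0,\ldots,u_{N-1},u_*)$, and let $S$ be the sum of its coordinates.

We shall construct $f$, invariant under cyclic shifts of the first $N$ coordinates, such that
$$
\ell_j(u)=L_j\qquad\text{for all }j\text{, including }j=*. \tag{8}
$$
Then $\widetilde T^tu$ has coordinates $u_{j+t}$ and $u_*$, so the orbit of $u$ is periodic.

Definition (7) is arranged so that
$$
L_1=\cdots=L_{N-2}=1,\qquad L_{N-1}=2L_0(u_0/u_{N-1})^q. \tag{9}
$$
Moreover, $u_0$ is a constant multiple of $\varepsilon^\gamma$, where $\gamma=\{1-(\kappa-1)r^{N-2}\}/(2-\kappa)$. The assumption $\lambda>\lambda_N$ says exactly that
$$
r\gamma-1=\frac{q\lambda-1-(\kappa-1)r^{N-1}}{2-\kappa}>0 .
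$$
Consequently $L_0$, $L_*$ and $u_1/u_0$ tend to infinity as positive powers of $1/\varepsilon$. For small $\varepsilon$ we have $u_0<u_1<\cdots<u_{N-1}<1$, so the period will be exactly $N$. Also $u_*/S\to1$, and
$$
\frac{L_{N-1}}{u_{N-1}}=\Bigl(\frac{u_0}{u_{N-1}}\Bigr)^{1/\lambda}\to0,\qquad
L_0\Bigl(\frac{u_0}{u_1}\Bigr)^q=u_1\Bigl(\frac{u_0}{u_1}\Bigr)^{(\kappa-1)/\lambda}\to0. \tag{10}
$$
From (9) and (10), for small $\varepsilon$,
$$
L_0(u_0/u_j)^q\le L_j,\qquad j=0,\ldots,N-1. \tag{11}
$$

**Step 2: the components.** Let $\eta=1/\log(1/\varepsilon)$. With all sums taken over residues $i$, define
$$
\begin{aligned}
qf_*(w)&=u_*^{q+1}w_*^{-q},\\
qf_0(w)&=L_0\sum_i(u_0/w_i)^q,\\
qf_s(w)&=\sum_iB\Bigl(\frac{w_i}{u_s},\ \frac{\eta\,w_{i-s}}{u_0},\ \frac{\eta\,u_{N-1-s}}{u_0}\frac{w_*}{u_*}\Bigr)^{-q},\qquad1\le s\le N-2,\\
qf_{N-1}(w)&=\frac{L_{N-1}}{2u_{N-1}}\,S^{q+1}\Bigl(w_*+\sum_iw_i\Bigr)^{-q}.
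\end{aligned}
$$
Each function is homogeneous of degree $-q$ and invariant under cyclic shifts.

The mechanism is as follows. At each time one weight is at the very small value $u_0$. This activates the bridges that lift the weights at $u_1,\ldots,u_{N-2}$. When a weight reaches $u_{N-1}$, all the bridges that lifted it are balanced. It then falls to $u_0$ and drives the next iteration.

**Step 3: the loads.** For a smooth function $g$, write
$$
\ell_j[g]=-u_j\,\partial_jg(u),\qquad H_{jk}[g]=u_ju_k\,\partial_j\partial_kg(u).
$$
Say that $g$ is *negligible at $j$* if $\ell_j[g]$ and all the $H_{jk}[g]$ are $o(L_j)$. We claim that each component is negligible at each point, except in the cases below. The table gives the limits in those cases.

| Component | Point $j$ | $\ell_j/L_j$ | $H_{jk}/\{(q+1)L_j\}$ |
|---|---|---|---|
| $f_s$, $s\in\{0,\ldots,N-2,*\}$ | $s$ | $1$ | $1\{k=s\}$ |
| $f_0$ | $N-1$ | $1/2$ | $\tfrac12\,1\{k=N-1\}$ |
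| $f_{N-1}$ | $N-1$ | $1/2$ | $\tfrac12\,1\{k=*\}$ |

The claim is immediate for $f_*$.

The function $f_0$ does not involve $w_*$. At a residue $j$ it has $\ell_j=L_0(u_0/u_j)^q$ and $H_{jk}=(q+1)\ell_j1\{k=j\}$, so (9) and (10) apply.

For $f_{N-1}$ we have $\ell_j=L_{N-1}u_j/(2u_{N-1})$ and $H_{jk}=(q+1)\ell_ju_k/S$. This gives the last row of the table. If $j\ne N-1$, then $u_j\le L_j$, and (10) shows that $f_{N-1}$ is negligible at $j$.

Now let $1\le s\le N-2$, and let $g$ be the $i$th summand of $f_s$. It involves only the three distinct points $i-s$, $*$ and $i$. At $w=u$ its arguments are
$$
X=u_i/u_s,\qquad Y=\eta\,u_{i-s}/u_0,\qquad Z=\eta\,u_{N-1-s}/u_0 .
$$
By (B1), all $\ell_j[g]$ and $H_{jk}[g]$ are
$$
O\bigl(\eta^{-q}(u_0/u_{i-s})^q\bigr). \tag{12}
$$
Recall that $\eta^{-q}$ grows more slowly than any positive power of $1/\varepsilon$. There are five cases.

- At $j=i-s$, the bound (12) is $O(\eta^{-q}L_j/L_0)=o(L_j)$, by (11).
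- At $j=*$, it is $O(\eta^{-q})=o(L_*)$.
- At $j=i$ with $i\notin\{s,N-1\}$, it is $O(\eta^{-q}(u_0/u_1)^q)=o(1)$, whereas $L_j\ge1$.
- At $j=i=N-1$, we have $Y=Z$. By (B2), $\ell_j[g]$ and all $H_{jk}[g]$ are exactly zero.
- At $j=i=s$, we have $X=1$, $Y=\eta\to0$ and $Z\ge\eta u_1/u_0\to\infty$. By (B3), $\ell_s[g]\to1$ and $H_{sk}[g]\to(q+1)1\{k=s\}$. Also $L_s=1$.

This proves the claim.

**Step 4: an exact, stable orbit.** Set
$$
f=c_*f_*+\sum_{s=0}^{N-1}c_sf_s .
$$
Condition (8) is a system of $N+1$ linear equations in the $N+1$ coefficients. Divide the $j$th equation by $L_j$. By Step 3, the system then converges to
$$
c_j=1\quad(j\ne N-1),\qquad \tfrac12c_0+\tfrac12c_{N-1}=1 .
$$
The limiting system is nonsingular. For small $\varepsilon$, therefore, (8) has an exact solution, and all its coefficients tend to one. In particular they are positive.

In logarithmic coordinates the Jacobian of $\widetilde T$ at $u$ is
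$$
J_{jk}=1\{j=k\}-\lambda H_{jk}[f]/L_j .
$$
By the table, its limit agrees with $(1-\kappa)I$ except in the two entries
$$
J_{N-1,N-1}\to1-\kappa/2,\qquad J_{N-1,*}\to-\kappa/2 .
$$
At the other points of the orbit the residues are merely relabeled. With $*$ placed last, all these limiting Jacobians are upper triangular. Their product over one period has eigenvalues
$$
(1-\kappa)^N\quad\text{and}\quad(1-\kappa)^{N-1}(1-\kappa/2),
$$
which have modulus less than one. So the Jacobian of $\widetilde T^N$ at $u$ has spectral radius less than one for small $\varepsilon$.

**Step 5: efficiency.** Let $\bar u$ be the average of the $N$ points of the orbit. It has the same total weight as $u$, with $\bar u_*=u_*$ and $\bar u_i\ge u_1/N$ for every residue $i$. By (10) and $B\ge Y$, we have $f_s(\bar u)\to0$ for $0\le s\le N-2$. Also $qf_*(\bar u)=u_*$ and $qf_{N-1}(\bar u)=o(u_*)$. On the other hand, $qf(u)=\sum_jL_j\ge L_0$. Hence
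$$
f(\bar u)/f(u)=O(L_0^{-1/2})\to0 .
$$

**Step 6: realization.** Fix $\varepsilon$ so small that the conclusions of Step 4 hold and $f(\bar u)/f(u)<\delta^q$. Replace every $B^{-q}$ by the corresponding $\operatorname{tr}E_K^{-q}$. This preserves homogeneity and cyclic symmetry. By Lemma 3, for large $K$ the system (8) still has a positive solution, the spectral radius is still less than one, and still $f(\bar u)/f(u)<\delta^q$.

Now $qf$ is realizable. Its moment matrix has $N+2$ blocks of order one and $N(N-2)$ blocks of order two, so $m=2N^2-3N+2$. Normalizing the attracting orbit of $\widetilde T$ proves (i). Cyclic symmetry and comparison with the design $\bar u/S$ prove (ii).

Finally, $f_0$ and $f_*$ contain a positive multiple of $w_j^{-q}$ for every design point $j$. Thus every $A_j$ is nonzero, $f$ is strictly convex, and $f$ tends to infinity at the boundary of $\Omega$. The optimum is therefore unique and lies in $\Omega$, and Lemma 2 gives (iii). $\square$

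*Proof of necessity in Theorem 1.* Example (2) rules out $\lambda\ge2/(q+1)$, and in particular $q=\lambda=1$. If $q>1$ and $1/q<\lambda<2/(q+1)$, choose $N$ with $\lambda_N<\lambda$ and apply Theorem 2(b).

It remains to rule out $\lambda>1$. Take the two regression vectors $(1,K)^\top$ and $(1,-K)^\top$, and put $\xi=\log(w_1/w_2)$. By symmetry and strict convexity, the unique optimum is $\xi=0$. By Lemma 3, as $K\to\infty$, $f$ converges with its derivatives to a multiple of $(w_1^{-1}+w_2^{-1})^q$. For this limit, (1) reads $\xi\mapsto(1-2\lambda)\xi$.

Hence $0$ is a repelling fixed point for large $K$, and an orbit can converge to it only by landing on it. The map is real analytic and nonconstant, so only countably many starting values do so. $\square$

*Proof of Corollary 1.* Choose $N$ with $\lambda_N<\lambda$ and take a problem from Theorem 2(b). Since its cycle is attracting, there is a design $w^{(0)}\in\Omega$ with rational weights $k_i/k$ all of whose iterates have efficiency less than $\delta$.

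For each $i$ choose $k_i$ orthogonal $m\times m$ matrices $R$. Replace point $i$ by the group of regression vectors
$$
x=\sqrt m\,\operatorname{vec}(A_i^{1/2}RP)\in\mathbb R^{m^2},
$$
where $R$ runs over the chosen matrices and $P$ over all signed permutation matrices. (A generic choice makes these vectors distinct.) The average of $xx^\top$ over group $i$ is $I_m\otimes A_i$.

If a total weight $w_i$ is spread evenly over group $i$, the moment matrix is $I_m\otimes M(w)$. Every $x$ in that group then satisfies
$$
x^\top\{I_m\otimes M^{-q-1}(w)\}x=m\,d_i(w).
$$
Thus the weights stay equal within groups, and the group totals follow the original iteration. Equal weights on all the vectors give the totals $w^{(0)}$.

On these evenly spread designs $f$ is multiplied by the constant $m$. Their efficiencies are therefore no greater than in the original problem. $\square$

## 5. Further remarks and an illustration

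Consider $\phi_{-2}$, the criterion in the nonmonotonic example of Yu (2010). Global convergence holds exactly for $\lambda\le1/2$, while Lemma 2 gives local convergence for $\lambda<2/3$. Equation (3) yields $\lambda_3=(7-\sqrt{13})/6$ and the following values.

| $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\lambda_N$ | 0.6667 | 0.5657 | 0.5306 | 0.5151 | 0.5076 |

For instance, at $\lambda=0.52$ the possible periods are exactly $5,6,7,\ldots$. At $\lambda=0.6$ there is an attracting cycle of period three in a problem with four design points and eleven parameters. Before normalization, three of its weights rotate through values of order $\varepsilon^{17/5}$, $\varepsilon$ and $\varepsilon^{2/5}$.

Although the construction uses an exact cancellation, its conclusion is stable. The spectral radius in Step 4 is less than one, so the implicit function theorem shows that the attracting cycle survives small changes in $A_1,\ldots,A_n$, $q$ and $\lambda$.

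In the symmetric examples the criterion is constant along the cycle. On a nearby orbit, a plot of $\phi_p(M(w^{(t)}))$ against $t$ therefore levels off, although the designs are arbitrarily inefficient. This is a reason to use a stopping rule based on the equivalence theorem, rather than one based on changes in the criterion.

The examples are badly conditioned, and their basins of attraction may be small, so they say little about how often the algorithm fails in practice. The rank-one cycle underlying Corollary 1 is only shown to attract designs that are evenly spread within groups. We have not treated the D-criterion with $\lambda>1$. It would also be of interest to know how much the range in Theorem 1 widens when $m$ is fixed or the $A_i$ commute.
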